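# When Do Embeddings Help? The Oracle Complexity of Approximate Join Queries with Statistical Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic join asks an expensive Oracle whether pairs of records match, and current systems use embeddings to choose the pairs. We study how many calls embeddings can save when the confidence interval must be valid whatever their quality. Our benchmark, on each instance, is the best valid algorithm that receives every label in advance as an untrusted hint.

We prove a dichotomy for counting over chains of $n$-record tables with relative error $\varepsilon$. With at most five tables, an algorithm that uses no embeddings is within a factor $O(\varepsilon^{-1}\log^6 n)$ of the benchmark on every instance. With six or more, embeddings can save a factor polynomial in $n$. For every tree-shaped join of $k$ tables, we also give an explicit formula that determines the benchmark up to a polynomial in $k$ whenever it is sublinear in $n$. In that regime, an embedding-free algorithm is within a factor $O(k^3/\varepsilon)$ of it. The factor $1/\varepsilon$ is necessary, and all our intervals have finite-sample coverage.

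## 1 Introduction

Language models let analysts join tables on conditions written in natural language. For example, an engineering manager can count the ways in which support tickets are resolved by patches:

```sql
SELECT COUNT(*) FROM tickets t
JOIN bugs b    ON NL('{t.text} reports {b.text}')
JOIN patches p ON NL('{p.text} fixes {b.text}')
ORACLE BUDGET 100000 WITH PROBABILITY 0.95
```

Each evaluation of a condition on a pair costs one Oracle call. The goal is a narrow confidence interval (CI) from few calls.

**Blocking and Sampling.** Zhu, Jin, Mo, and Kang [1] propose Weighted Wander Join (WWJ), which samples tuples by embedding similarity, and Blocking-augmented Sampling (BaS), which also evaluates high-scoring strata exhaustively. Their analysis compares BaS with its own best allocation and with WWJ, and its coverage is asymptotic. It leaves open how many calls a guarantee requires, and how much of that cost better embeddings could remove.

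**Hidden Results.** A valid algorithm must rule out results that its embeddings missed. Our algorithms charge their calls to small changes of the instance that would alter the answer. Every valid algorithm has to look for those changes, even if its embeddings happen to be perfect.

Let $\mathrm{OPT}$ be the benchmark cost. Our contributions are as follows:

1. For every tree-shaped join, we characterize $\mathrm{OPT}$ in the sublinear regime and match it within $O(k^3/\varepsilon)$ without embeddings (Theorem 1).
2. For chains of at most five tables, we match $\mathrm{OPT}$ within $O(\varepsilon^{-1}\log^6 n)$ on every instance, however sparse (Theorem 2).
3. For every query containing a six-table chain, we construct instances with $\mathrm{OPT}=O(n^{1+\gamma})$ on which embedding-free algorithms need $\Omega(n^{1+4\gamma/3}/\log n)$ calls, for any $0<\gamma\le1/7$ (Theorem 3).

## 2 Query Syntax and Semantics

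We use the syntax of [1]. A query is a connected graph $H$ on $k\ge2$ tables $T_v$, with a separate predicate on each edge.

**Oracle.** A *pair* is an element of $T_v\times T_w$ for an edge $vw$. An *instance* $x$ is the set of matching pairs, and an Oracle call tests membership in $x$. A *result* is a tuple $t\in\prod_vT_v$ all of whose pairs lie in $x$.

**Aggregates.** Each table has a known probability distribution $\pi_v$, and tuple $t$ has mass $\prod_v\pi_v(t_v)$. The answer $\mu=\mu(x)$ is the total mass of the results. Up to normalization, this covers `COUNT` and `SUM` of a nonnegative column. Put $n=1/\max_{v,a}\pi_v(a)$, which for `COUNT` is the smallest table size. The *uniform case* is `COUNT` over tables of $n$ records each.

Throughout, $0<\varepsilon\le1/40$, $n\ge8k$, and $\log=\log_2$.

**Query Semantics.** An algorithm with budget $b$ makes at most $b$ calls and returns an interval $[L,U]$. It is *valid* if it covers $\mu(x)$ with probability at least $0.95$ on every instance $x$. The interval is *tight* if $U\le(1+\varepsilon)L$. The algorithm *solves* $x$ if its interval on $x$ is tight with probability at least $0.95$. Define

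$$\mathrm{OPT}=\mathrm{OPT}(x)=\text{the least budget of a valid algorithm that solves }x.$$

The minimizing algorithm may depend on $x$, so it may have any embedding scores built in. Hence $\mathrm{OPT}$ lower-bounds the cost of every method whose coverage does not assume accurate embeddings. An *embedding-free* algorithm learns about $x$ only through the Oracle.

**Wildcard Number.** For a set $S$ of tables, let $\mu_S$ be the answer to the query $H-S$, in which those tables and their predicates are deleted. The empty query has answer 1. Add to each table a *wildcard* record of mass $\lambda$ that matches everything. The answer becomes $Z_H(\lambda)=\mu+D(\lambda)$, where

$$D(\lambda)=\sum_{S\ne\emptyset}\lambda^{|S|}\mu_S.$$

The *wildcard number* $\omega$ is defined by $D(1/\omega)=\varepsilon\mu$, with $\omega=\infty$ if $\mu=0$. Since $D$ is convex and $\mu_S\ge\mu$,

$$D(s\lambda)\le sD(\lambda)\quad(0\le s\le1),\qquad \omega\ge k/\varepsilon.\tag{1}$$

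## 3 Use Cases

**Entity Matching.** For two tables, $D(\lambda)=2\lambda+\lambda^2$, so $\omega=\Theta(1/(\varepsilon\mu))$. Uniform sampling costs $O(1/(\varepsilon^2\mu))$. Embeddings can therefore improve the dependence on accuracy, but our lower bounds show that the dependence on selectivity remains.

**Long Chains.** Suppose $k\ge3$ and each record matches a fraction $\rho$ of each neighboring table. Then $\mu=\rho^{k-1}$, so sampling tuples with uninformative scores takes about $\rho^{-(k-1)}$ trials to find one result. Here $\omega=\Theta(k/(\varepsilon\rho^2))$, and Theorem 1 gives a tight, valid CI with $O(k^4/(\varepsilon^2\rho^2))$ calls. The algorithm need not know that the instance is regular.

## 4 Background

### 4.1 Sampling

A nonnegative estimator $\hat Y$ of $Y$ has *resolution* $\theta$ if $\mathbb E\hat Y=Y$ and $\operatorname{Var}\hat Y\le\theta Y$. When one estimator is itself estimated by another, their resolutions add, by the law of total variance. Chebyshev's inequality gives

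$$\Pr\big[|\sqrt{\hat Y}-\sqrt Y|>a\sqrt\theta\big]\le a^{-2}.\tag{2}$$

Thus the median $\tilde Y$ of $O(\log(1/\delta))$ independent copies satisfies, with probability at least $1-\delta$,

$$|\sqrt{\tilde Y}-\sqrt Y|\le3\sqrt\theta,\qquad Y\le2\tilde Y+18\theta,\qquad \tilde Y\le9Y.\tag{3}$$

The last inequality uses only Markov's inequality and needs no variance bound.

### 4.2 Blocking

Consider a sum $\sum_iw_ix_i$ of Oracle answers with known weights $w_i\ge0$. Query pair $i$ independently with probability $\min\{1,w_i/\theta\}$, and reweight by the inverse probability. Pairs of weight at least $\theta$ form the blocking regime. This standard scheme [16] has resolution $\theta$ and expected cost $\sum_i\min\{1,w_i/\theta\}$. We call it *estimating the sum at resolution $\theta$*.

**Limitations.** In a multi-way join, the weight of a pair is the mass of the results it would complete. That weight depends on the other predicates and is unknown.

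## 5 Embedding-free Algorithms with Guarantees

The algorithms rest on two observations:

1. The wildcard polynomial bounds the variance of a particle estimator, and it can be estimated reliably on every instance.
2. On a short chain, the weights needed for blocking can be learned at a cost that is charged to $\mathrm{OPT}$.

Both algorithms evaluate every pair if the budget allows it. They return the trivial interval if the budget is too small to set their parameters.

### 5.1 Wildcard Join

The basic estimator is a form of divide-and-conquer sequential Monte Carlo [12].

> **Algorithm 1: Particles$(F,N)$, for a rooted forest $F$.**
>
> 1. Visit the tables from the leaves upward. At $v$, draw $N$ independent records, called particles, from $\pi_v$.
> 2. For each particle and each child $w$ of $v$, query the particle against an independently chosen uniform live particle of $w$. The particle is *live* if all answers are positive. If some child has no live particle, neither does $v$.
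> 3. Return $\prod_vp_v$, where $p_v$ is the fraction of live particles at $v$.

> **Algorithm 2: Wildcard Join$(N,\delta)$.** Put $\lambda=1/N$.
>
> 1. Let $\tilde\mu$ be the median of $O(\log(1/\delta))$ runs of Particles$(H,N)$.
> 2. Add wildcards of mass $\lambda$ and renormalize each table. For each $v$, run Particles$(H-v,\,40k(N+1))$ on this instance. Let $\hat R$ be $\lambda(1+\lambda)^{k-1}$ times the sum of the outputs.
> 3. Let $\theta$ be twice the median of $O(\log(1/\delta))$ copies of $\hat R$.
> 4. Return $\{y\ge0:|\sqrt y-\sqrt{\tilde\mu}|\le3\sqrt\theta\}$.

This makes $O(k^3N\log(1/\delta))$ calls. Given a budget, we take $\delta=0.01$ and the largest affordable $N$.

### 5.2 Adaptive Blocking for Short Chains

Consider five tables in the uniform case, and work with counts rather than masses. Write tuples as $(u,v,c,v',u')$. Let $d(v)$ be the number of records $u$ matching $v$, and let $X(v,c)$ be the second predicate. Define $d'(v')$ and $X'(v',c)$ symmetrically. Put

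$$G(v,v')=\sum_cX(v,c)X'(v',c),\qquad A(c)=\sum_vd(v)X(v,c),\qquad I(v)=\sum_{v'}G(v,v')d'(v'),$$

with $A'$ and $I'$ symmetric. The number of results is $J=d^\top Gd'$.

The algorithm maintains resolutions $r(v),r'(v')\ge1$ for the sums $d(v),d'(v')$. A tilde denotes the median of $O(\log n)$ independent copies. Every estimate uses fresh randomness, and Oracle answers are cached.

> **Algorithm 3: ChainEstimate$(\theta,K)$, where $K\le n$ is a power of two and $\theta\ge K^3$.**
>
> 1. *Pilot for $G$.* Keep each $c$ with probability $1/K$ and query its $2n$ pairs. Scaling by $K$ estimates every entry of $G$ at resolution $K$. Compute $\tilde G$.
> 2. *Joint allocation.* Set $r\equiv r'\equiv K$. For all powers of two $i,j\in[2,K]$, build a maximal multiset of entries $(v,v')$ with $ij\tilde G(v,v')\ge\theta$, using each $v$ at most $\lfloor n/i\rfloor$ times and each $v'$ at most $\lfloor n/j\rfloor$ times. If $v$ reaches its limit, set $r(v)\leftarrow\min\{r(v),i/2\}$. Treat $v'$ likewise with $j/2$.
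> 3. *Marginal allocation.* Draw estimates $\hat d'$ at resolutions $r'$. For each $c$, estimate $\sum_{v'}\hat d'(v')X'(v',c)$ at resolution $\theta/K$, obtaining $\hat A'(c)$. For each $v$, estimate $\sum_c\hat A'(c)X(v,c)$ at resolution $\theta/K$. Repeat all three stages to obtain $\tilde I$, and obtain $\tilde I'$ symmetrically. Then set $r(v)\leftarrow\max\{1,\min\{r(v),\theta/\tilde I(v)\}\}$, and likewise for $r'$.
> 4. *Outer predicates.* Draw $\hat d,\hat d'$ at the final resolutions. Define the unknown sums $\alpha(c)=\sum_v\hat d(v)X(v,c)$, and $\alpha'(c)$ symmetrically.
> 5. *Inner predicates.* Choose $t>0$ minimizing, to within an additive 1,
> $$\Psi(t)=\sum_v\min\{1,\hat d(v)/t\}+\sum_{v'}\min\{1,t\hat d'(v')/\theta\}.$$
> Compute $\tilde\alpha$ at resolution $t$ and $\tilde\alpha'$ at resolution $\theta/t$. Then estimate $\alpha(c)$ at resolution $t_c=\min\{t,\theta/\tilde\alpha'(c)\}$ and $\alpha'(c)$ at resolution $t'_c=\min\{\theta/t,\theta/\tilde\alpha(c)\}$. Return $\hat J=\sum_c\hat\alpha(c)\hat\alpha'(c)$.

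**CI Construction.** Fix sufficiently large constants $C_0,C_1,C_2$, in that order. Given a budget $b$, let $K\ge1$ be the least power of two that is at least $C_2n^2\log^6n/b$, and put $B=n^2/K$.

For each power of two $\theta\in[K^3,n^5]$, run $O(\log n)$ copies of Algorithm 3, aborting any copy that would exceed $C_1B\log^4n$ calls. For the least $\theta$ with no abort, take the interval

$$\{y\ge0:|\sqrt y-\sqrt{\tilde J}|\le C_0\sqrt\theta\}.$$

If there is no such $\theta$, take the trivial interval. This uses at most $b/2$ calls. *Chain Join* intersects this interval with that of Wildcard Join, run on the remaining budget. A shorter chain is first extended to five tables by predicates that always hold.

## 6 Theoretical Analysis

### 6.1 Wildcard Join Is Nearly Optimal for Sublinear Budgets

**Theorem 1.** *Let $H$ be a tree. Wildcard Join is valid, and the following hold for every instance $x$.*

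*(a) Wildcard Join solves $x$ with budget $O(k^3\omega/\varepsilon)$.*

*(b) We have $\min\{\omega,n\}/120\le\mathrm{OPT}\le O(k^5\log k)\,\omega$. In particular, if $\mathrm{OPT}<n/120$, the budget in (a) is $O(k^3\,\mathrm{OPT}/\varepsilon)$.*

*(c) In the uniform case, Wildcard Join solves $x$ with budget $O_k\big(\varepsilon^{-1}\,\mathrm{OPT}\,(1+\mathrm{OPT}/n)^{k-2}\big)$.*

Intuitively, an algorithm with budget $b$ cannot notice when a fraction of order $1/b$ of the records become wildcards. The resulting change in the answer is also the resolution of Algorithm 1. The proof is in Appendix A.2.

### 6.2 Embeddings Save Little on Five Tables

**Theorem 2.** *For chains of at most five tables in the uniform case, Chain Join is valid and solves every instance with budget $O(\varepsilon^{-1}\log^6n\cdot\mathrm{OPT})$.*

Whenever a step of Algorithm 3 is expensive, there are many disjoint places in which results could be hidden. The proof is in Appendix A.3.

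The factor $1/\varepsilon$ in both theorems is necessary. Fill one predicate with independent coins of bias $1/2$ or $1/2+2\varepsilon$, and let the others always hold. For large $n$, with high probability $\omega=O(k/\varepsilon)$, so $\mathrm{OPT}=O_k(1/\varepsilon)$. An embedding-free algorithm that solves these instances identifies the bias, which requires $\Omega(1/\varepsilon^2)$ samples [17].

### 6.3 Embeddings Save a Polynomial Factor on Six Tables

**Theorem 3.** *Fix $\varepsilon$, a number $0<\gamma\le1/7$, and a query containing a path on six tables. In the uniform case, there is a distribution on instances such that, as $n\to\infty$:*

*(a) $\mathrm{OPT}=O(n^{1+\gamma})$ with probability $1-o(1)$.*

*(b) For some constant $c>0$, every valid embedding-free algorithm with budget $c\,n^{1+4\gamma/3}/\log n$ returns a tight interval with probability at most $1/4$.*

With six tables, a hidden record on each side of the middle predicate can select a large set of records. The number of hidden results then depends on whether the middle predicate has dense clusters. Perfect embeddings let an algorithm verify cheaply that it has none. Without them, clustered and unclustered predicates look alike. The proof is in Appendix A.4.

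Theorems 2 and 3 give the dichotomy for chains. Theorems 1(c) and 3 locate the threshold in the budget. For a fixed tree and fixed $\varepsilon$, embeddings save only $n^{o(1)}$ when $\mathrm{OPT}\le n^{1+o(1)}$, and the exponent 1 cannot be raised.

## 7 Related Work

**Approximate Semantic Queries.** The closest work is [1], which builds on Wander Join [2] and proxy-guided aggregation [3]. Zeighami et al. [4] give precision and recall guarantees for two-table semantic joins. These works do not compare against all valid algorithms. Our bounds concern guaranteed interval width, so they are compatible with the gains in point-estimate error reported in [1].

**Instance Optimality.** Our benchmark is a form of randomized certificate complexity [8, 9], and Lemma 4 is the block-sensitivity argument [11]. Abo-Khamis et al. [5] give instance-optimal join size estimation for preprocessed relational tables. Ben-Eliezer et al. [10] study instance optimality for detecting subgraphs. Subgraph counting has been studied with degree, neighbor, and edge-sampling queries [6], including with untrusted arboricity advice [7]. A semantic Oracle offers none of those operations.

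**Techniques.** Particle estimators on trees and their unbiasedness are known [12, 13]. Lemma 5 follows the idea of the coalescence expansion of Cérou, Del Moral, and Guyader [14]. Planting vertices adjacent to everything, and measuring their effect by a polynomial, appears in the study of upper tails in random graphs [15]. Our contribution in Theorem 1 is that one polynomial bounds the variance, can be certified from data, and lower-bounds every algorithm. Appendix A.4 compares transcripts as in Patarin's technique [18].

## 8 Conclusion

Under finite-sample guarantees, embeddings can save a polynomial factor on a chain count exactly when the chain has at least six tables. On any fixed tree, such savings require a superlinear optimal budget. The dichotomy is proved for `COUNT` over tables of equal size. In the superlinear regime, it remains open for unequal tables and for branching trees with no six-table path. We prove no upper bounds for general cyclic queries.

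## A Theoretical Justification

### A.1 Setup

For a set $P$ of pairs, define

$$\operatorname{gain}(P)=\mu(x\cup P)-\mu(x\setminus P).$$

This is the mass of the results of $x\cup P$ that use a pair of $P$. Call $P$ *decisive* if $\operatorname{gain}(P)>2\varepsilon\mu(x)$.

**Lemma 4.** *If $P$ is decisive, then a valid algorithm run on $x$ satisfies*

$$\Pr[\text{its interval is tight}]\le0.1+\Pr[\text{it queries a pair of }P].$$

*Hence any family of disjoint decisive sets has at most $2\,\mathrm{OPT}$ members. If a random set is decisive with probability at least $1/2$ and contains each pair with probability at most $p$, then $\mathrm{OPT}>1/(3p)$.*

*Proof.* One instance $y\in\{x\cup P,\,x\setminus P\}$ has $|\mu(y)-\mu(x)|>\varepsilon\mu(x)$. No tight interval contains both answers. With the same coins, the runs on $x$ and $y$ coincide unless they query $P$. A tight run that avoids $P$ therefore errs on $x$ or on $y$, which has probability at most $0.1$.

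Thus an algorithm that solves $x$ queries each decisive set with probability at least $0.85$. Summing over disjoint sets gives the second claim. Averaging over the random set gives $0.425\le p\,\mathrm{OPT}$. ∎

The set of all pairs is decisive, so $\mathrm{OPT}\ge1$. We also use the following criterion:

$$\text{an interval is tight if all its points }y\text{ satisfy }|\sqrt y-\sqrt\mu|\le(\varepsilon/8)\sqrt\mu.\tag{4}$$

### A.2 Wildcard Join Is Nearly Optimal for Sublinear Budgets

**Lemma 5.** *For any forest query, Algorithm 1 estimates its answer at resolution $D(1/N)$.*

*Proof.* For $\varphi:T_v\to[0,1]$, let $m_v(\varphi)$ be the mass of the results of the subtree at $v$, each weighted by $\varphi(t_v)$. Define $m_v^+(\varphi)$ in the same way after adding wildcards $*$ of mass $\pi_w(*)=1/N$ to all tables, with $\varphi(*)=1$. Let $a_1,\dots,a_N$ be the particles at $v$. With $w$ ranging over the children of $v$, set

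$$Y_i=\mathbf 1[i\text{ is live}]\prod_w\hat m_w(1),\qquad \hat m_v(\varphi)=\frac1N\sum_iY_i\varphi(a_i).$$

Then $\hat m_v(1)$ is the product of the live fractions in the subtree. We show by induction that, for all $\varphi,\psi:T_v\to[0,1]$,

$$\mathbb E\,\hat m_v(\varphi)=m_v(\varphi),\qquad \mathbb E[\hat m_v(\varphi)\hat m_v(\psi)]\le m_v(\varphi)\,m_v^+(\psi).$$

Let $\chi_{a,w}$ indicate the records of $T_w$ that match $a$, so that $\chi_{*,w}\equiv1$. Conditional on the child subtrees, the $(a_i,Y_i)$ are independent, and

$$\mathbb E[Y_i\mid a_i=a]=\prod_w\hat m_w(\chi_{a,w}),\qquad Y_i^2=Y_i\prod_w\hat m_w(\chi_{*,w}).$$

The child subtrees are independent, so the first claim follows. The conditional expectation of $\hat m_v(\varphi)\hat m_v(\psi)$ is at most

$$\sum_{a\in T_v}\ \sum_{a'\in T_v\cup\{*\}}\pi_v(a)\pi_v(a')\varphi(a)\psi(a')\prod_w\hat m_w(\chi_{a,w})\,\hat m_w(\chi_{a',w}).$$

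Here the terms $a'\in T_v$ bound the contribution of distinct particles, and the term $a'=*$ bounds the diagonal. Taking expectations and applying the induction hypothesis gives the second claim. Leaves are the case of empty products.

Multiplying over the roots shows that the output has mean $\mu$ and second moment at most $\mu(\mu+D(1/N))$. ∎

**Validity and part (a).** Put $\lambda=1/N$ and

$$R=\lambda\sum_vZ_{H-v}(\lambda)=\sum_S|S|\lambda^{|S|}\mu_S.$$

Then $D(\lambda)\le R\le D(2\lambda)$, and $\mathbb E\hat R=R$.

Fix $v$, and let $\mu^+$ be the answer to $H-v$ on the renormalized instance. Each wildcard has probability $1/(N+1)$, so $\mu_S^+\le(N+1)^{|S|}\mu^+$ for every set $S$ of its tables. By Lemma 5, the run with $40k(N+1)$ particles has relative variance at most

$$(1+1/(40k))^k-1<1/32.$$

The same bound holds for the sum $\hat R$, so $|\hat R-R|\le R/2$ with probability at least $7/8$.

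With probability at least $1-\delta$, we therefore have both $D(\lambda)\le\theta\le3D(2\lambda)$ and, by (3), $|\sqrt{\tilde\mu}-\sqrt\mu|\le3\sqrt{D(\lambda)}$. On this event the interval contains $\mu$, and all its points satisfy

$$|\sqrt y-\sqrt\mu|\le6\sqrt{3D(2/N)}.\tag{5}$$

By (1), $D(2/N)\le2\omega\varepsilon\mu/N$ for $N\ge2\omega$. Hence $N=O(\omega/\varepsilon)$ suffices for (4).

**Lower bound in (b).** Let $\lambda=\max\{1/n,5/\omega\}$, which is at most $1/(8k)$ by (1). Put $s=\lfloor1/(2\lambda)\rfloor\ge4k$. Records have mass at most $\lambda$, so we can greedily form $s$ disjoint blocks of mass in $[\lambda,2\lambda)$ in each table.

Choose $j\in[s]$ uniformly, and let $P$ contain all pairs with an endpoint in a $j$-th block. Each pair lies in $P$ with probability at most $2/s$. Let $\mu_S^j$ be the mass of the results of $H-S$ that avoid all $j$-th blocks. Classifying tuples by the set of coordinates that lie in those blocks gives

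$$\operatorname{gain}(P)\ge\sum_{S\ne\emptyset}\lambda^{|S|}\mu_S^j.$$

The right side falls short of $D(\lambda)$ by a nonnegative amount with mean at most $(k/s)D(\lambda)\le D(\lambda)/4$. With probability at least $1/2$, the gain is thus at least $D(\lambda)/2$. This exceeds $2\varepsilon\mu$, because $D(\lambda)$ is positive and at least $5\varepsilon\mu$. Lemma 4 gives

$$\mathrm{OPT}\ge s/6\ge1/(24\lambda)\ge\min\{\omega,n\}/120.$$

**Upper bound in (b).** Assume $\mu>0$. Build $x$ into the algorithm, and let $y$ be the actual input. Order the predicates. Let $y_j^+$ use $y$ on the predicates before $j$, use $y\setminus x$ on predicate $j$, and use $x$ after it. Define $y_j^-$ with $x\setminus y$ on predicate $j$ instead. Telescoping gives

$$\mu(y)=\mu(x)+\sum_{j=1}^{k-1}\big(\mu(y_j^+)-\mu(y_j^-)\big).$$

A call to an auxiliary instance costs at most one call to $y$. Run Wildcard Join on each with $\delta=1/(40k)$, and combine the intervals through this identity. The result is valid for every $y$.

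If $y=x$, each auxiliary instance is a subset of $x$ with answer zero. By (5), with probability at least $0.95$ the combined interval contains $\mu$ and has width $O(kD(2/N))$. For $N=O(k\omega)$ the width is at most $\varepsilon\mu/2$, which makes the interval tight. The total budget is $O(k^5\log k)\,\omega$.

**Part (c).** By (b), we may assume $\mathrm{OPT}\ge n/120$. Put $s=\lfloor3\,\mathrm{OPT}/n\rfloor+1$. If $s>n$, then $\mathrm{OPT}\ge n^2/3$ and exhaustive evaluation suffices. Otherwise let $\beta=10ks$, and choose $S\ne\emptyset$ maximizing $(\beta/n)^{|S|}\mu_S$.

For $v\in S$, let $W_v$ consist of one uniform record. For $v\notin S$, put each record in $W_v$ with probability $1/s$. All choices are independent. Let $P$ be the union of $W_v\times W_w$ over the edges meeting $S$. Each pair lies in $P$ with probability at most $1/(ns)$.

Let $Y$ be the mass of the results of $H-S$ inside $\prod_{v\notin S}W_v$. Then $\operatorname{gain}(P)\ge n^{-|S|}Y$ and $\mathbb EY=s^{-(k-|S|)}\mu_S$. By the choice of $S$, two independent uniform results of $H-S$ agree on a set $T$ of tables with probability at most $n^{-|T|}\mu_{S\cup T}/\mu_S\le\beta^{-|T|}$. Consequently,

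$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_T(s/\beta)^{|T|}\le e^{0.1},$$

and $Y\ge\mathbb EY/2$ with probability at least $1/2$.

Since $\mathrm{OPT}<ns/3$, Lemma 4 forces $n^{-|S|}\mathbb EY\le4\varepsilon\mu$. Thus every term of $D(\beta/n)$ is at most $4\beta^k\varepsilon\mu$. By (1),

$$\omega\le4n(2\beta)^k/\beta=O_k(ns^{k-1}).$$

Since $ns=O(\mathrm{OPT})$, part (a) completes the proof of Theorem 1. ∎

### A.3 Embeddings Save Little on Five Tables

Gains in this section are counts. Algorithm 3 computes $O(n^2)$ medians. We use enough copies that each satisfies (3), conditional on the past, except with probability $n^{-10}$.

**Lemma 6.** *On every instance, $|\sqrt{\hat J}-\sqrt J|\le C_0\sqrt\theta$ with probability at least $0.9$.*

*Proof.* At each step, suppose the earlier medians satisfy (3).

*Step 2.* Suppose this step ends with $r(v)=i>1$ and $r'(v')=j>1$. Then neither record reached its limit in round $(i,j)$, and maximality gives $ij\tilde G(v,v')<\theta$. By (3),

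$$r(v)r'(v')G(v,v')\le2\theta+18K^3\le20\theta\qquad\text{whenever }r(v),r'(v')>1.\tag{6}$$

This remains true when resolutions decrease.

*Step 3.* We have $\operatorname{Var}\hat d'(v')=(r'(v')-1)d'(v')$. If $r(v)>1$, then (6) shows that $\sum_{v'}G(v,v')\hat d'(v')$ estimates $I(v)$ at resolution $20\theta/r(v)$. The next two stages each add $\theta/K\le\theta/r(v)$. Hence $I(v)\le2\tilde I(v)+396\theta/r(v)$. After the update,

$$(r(v)-1)I(v)\le398\theta\quad\text{for all }v,\tag{7}$$

and likewise for $r'$ and $I'$.

*Step 4.* The quantity $J_1=\hat d^\top G\hat d'=\sum_c\alpha(c)\alpha'(c)$ has mean $J$ and variance

$$\sum_v(r-1)\,d\,I^2+\sum_{v'}(r'-1)\,d'I'^2+\sum_{v,v'}(r-1)(r'-1)\,d\,d'G^2.$$

By (6) and (7), this is $O(\theta J)$.

*Step 5.* By (3), $t_c\alpha'(c)\le20\theta$ and $t'_c\alpha(c)\le20\theta$. Also $t_ct'_c\le\theta$. The output therefore has conditional mean $J_1$ and conditional variance at most

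$$\sum_c\alpha\alpha'\,(t_c\alpha'+t'_c\alpha+t_ct'_c)\le41\theta J_1.$$

Apply (2) to Steps 4 and 5, and use the triangle inequality. ∎

Let $\nu$ be the largest number of disjoint sets of pairs that each have gain at least $\theta/9$.

**Lemma 7.** *Let $K\le n$ be a power of two and $B=n^2/K$. If $\nu<B/2$, then $\theta>K^3$, and Algorithm 3 makes $O(B\log^3n)$ calls in expectation.*

*Proof.* We use a grouping fact. If $\sum_i\min\{1,w_i/\tau\}\ge2m$, then greedy selection produces $m$ disjoint groups, each of weight at least $\tau$. Gains are additive within one predicate, so the fact implies

$$\sum_{p\text{ in one predicate}}\min\{1,\,9\operatorname{gain}(\{p\})/\theta\}\le2\nu+2=O(B).\tag{8}$$

Identify each table with $\mathbb Z_n$. Put $m=\lfloor n/K\rfloor$, and fix disjoint sets $Q_1,\dots,Q_m$ of size $K$. Note that $nm\ge B/2>\nu$.

For $(a,j)\in\mathbb Z_n\times[m]$, take all pairs of the tuples in $Q_j\times\{a\}\times Q_j\times\{a\}\times Q_j$. These $nm$ sets are disjoint, and each has gain at least $K^3$. Hence $K^3<\theta/9$.

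We now bound the cost. With caching, a run costs at most $4n^2$, so failed medians contribute $O(1)$ in expectation.

*Steps 1 and 2.* Step 1 costs $O(B\log n)$. In round $(i,j)$, give each member $(v,v')$ of the multiset $i$ unused pairs $(u,v)$ and $j$ unused pairs $(v',u')$. These sets are disjoint and have gain at least $ijG(v,v')\ge\theta/9$. The multiset therefore has at most $\nu$ members, and at most $2\nu i/n$ records $v$ reach their limit. Each such record adds at most $2n/i$ to $\sum_vn/r(v)$. Summing over rounds, one draw of $\hat d$ or $\hat d'$ costs $O(B\log^2n)$.

*Step 3.* By Jensen's inequality, its second and third stages cost at most $n\phi_1$ and $n\phi_2$ per copy, where

$$\phi_1=\sum_{v'}\min\{1,Kd'(v')/\theta\},\qquad\phi_2=\sum_c\min\{1,KA'(c)/\theta\}.$$

Both are less than $2m$:

- If $\phi_2\ge2m$, form disjoint groups $\Gamma_1,\dots,\Gamma_m$ of $A'$-weight at least $\theta/K$. For each $(a,j)$, take $Q_j\times\{a\}$ in the first predicate and $\{a\}\times\Gamma_j$ in the second.
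- If $\phi_1\ge2m$, form such groups by $d'$-weight. For each $(a,j)$, take $Q_j\times\{a\}$ in the first predicate, the pair $(a,a+j)$ in the second, and $\{a+j\}\times\Gamma_j$ in the third.

Either case gives $nm>\nu$ disjoint sets of gain at least $\theta$, a contradiction. Step 3 thus costs $O(B\log^3n)$.

*Step 4.* The update in Step 3 adds at most $n\sum_v\min\{1,9I(v)/\theta\}$ to the cost of drawing $\hat d$. The pair $(u,v)$ has gain $I(v)$, so this is $O(B)$ by (8). The same holds for $\hat d'$.

*Step 5.* Jensen's inequality gives $\mathbb E\inf_t\Psi(t)\le\inf_t(f(t)+f'(t))$, where

$$f(t)=\sum_v\min\{1,d(v)/t\},\qquad f'(t)=\sum_{v'}\min\{1,td'(v')/\theta\}.$$

If $d$ or $d'$ vanishes, the infimum is zero. Otherwise, by continuity, $f(t)=f'(t)=\phi$ for some $t$. Form $\lfloor\phi/2\rfloor$ disjoint groups of $d$-weight at least $t$, and as many of $d'$-weight at least $\theta/t$. Joining a record $c$ to the $j$-th group on both sides has gain at least $\theta$, and these sets are disjoint over $(c,j)$. Hence $n\lfloor\phi/2\rfloor\le\nu$. Since $n\le B$, the chosen $t$ satisfies $\mathbb E[n\Psi(t)]=O(B)$, and the medians cost $O(B\log n)$.

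The final estimates cost at most $n\Psi(t)$, plus $\sum_{v,c}\min\{1,9\hat d(v)\alpha'(c)/\theta\}$, plus the symmetric sum. By independence, $\mathbb E[\hat d(v)\alpha'(c)]=d(v)A'(c)$, which is the gain of the pair $(v,c)$. Jensen's inequality and (8) bound both sums by $O(B)$ in expectation. ∎

**Proof of Theorem 2.** Imagine running all copies to completion. By Lemma 6 and a union bound, the intervals for all $\theta$ simultaneously cover $J$ with probability at least $0.99$. Aborts affect only which interval is selected. Chain Join is therefore valid.

For the budget, Theorem 1 handles $\mathrm{OPT}<n/120$, so assume $n=O(\mathrm{OPT})$. If $J=0$, the $n^2$ alternating tuples $(a,a',a,\dots)$ give disjoint decisive sets, and exhaustive evaluation costs $O(\mathrm{OPT})$. Otherwise let $\theta$ be the largest integer power of two that is at most $(\varepsilon/(16C_0))^2J$.

A result contains four pairs, so the gain of a disjoint union is at least a quarter of the sum of the gains. Any $\lfloor72\varepsilon J/\theta\rfloor+1=O(1/\varepsilon)$ of the sets counted by $\nu$ thus have a decisive union. Lemma 4 gives

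$$\nu=O(\mathrm{OPT}/\varepsilon).\tag{9}$$

For a padded chain, we need (9) in terms of the original $\mathrm{OPT}$. A set of gain at least $\theta/9$ either has gain at least $\theta/18$ from its original pairs alone, or meets at least $\theta/18$ existing results. The preceding argument bounds the number of disjoint sets of the first kind by $O(\mathrm{OPT}/\varepsilon)$. At most $72J/\theta=O(\varepsilon^{-2})$ are of the second kind. If $1/\varepsilon\le n$, this is $O(\mathrm{OPT}/\varepsilon)$. If $1/\varepsilon>n$, exhaustive evaluation already costs $O(\mathrm{OPT}/\varepsilon)$.

Now let $b$ be at least a sufficiently large multiple of $\varepsilon^{-1}\log^6n\cdot\mathrm{OPT}$. Unless all pairs are evaluated, $K\le n$ and $B>2\nu$. By Lemma 7, this $\theta$ is among those tried. By Markov's inequality and a union bound, none of its copies aborts with probability at least $0.99$. The selected value is then at most $\theta$, and (4) shows that the interval is tight with probability at least $0.95$. ∎

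### A.4 Embeddings Save a Polynomial Factor on Six Tables

Let the path be $T_1,\dots,T_6$, and let every predicate off the path always hold. We count tuples on the path, suppressing the common factor $n^{k-6}$. Put

$$K=\lceil n^{1-\gamma}\rceil,\qquad\rho=1/K,\qquad h=\big\lceil\sqrt{56K\log n/\varepsilon}\,\big\rceil,\qquad\kappa=\Big\lfloor\Big(\frac{\rho n^4}{32h^6}\Big)^{1/3}\Big\rfloor.$$

Then $h=o(n)$ and $\kappa=\Theta(n^{4\gamma/3}/\log n)$.

**Instances.** Fix a *core* of $h$ records in each path table. In $x$, all pairs between consecutive cores match. In addition, each pair of non-core records in $T_3\times T_4$ matches independently with probability $\rho$. Call this random set $M$. No other path pair matches, so $x$ has exactly $h^6$ results.

**Proof of Theorem 3(a).** A fixed $K\times K$ rectangle contains at most $K$ pairs of $M$ in expectation. By the Chernoff bound, it contains more than $6K\log n$ with probability at most $n^{-6K}$. There are at most $n^{2K}$ rectangles, so with probability $1-o(1)$ none does. Fix such an $x$.

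Suppose $y$ has at most $K$ path pairs outside $x$. A result of $y$ has at most $h^2+K$ choices for each of $(t_1,t_2)$ and $(t_5,t_6)$. Given these, there are at most $h^2+K$ choices for $(t_3,t_4)$ outside $M$. There are at most $6K\log n$ choices inside $M$, because $t_2$ has at most $K$ non-core neighbors in $T_3$, and $t_5$ has at most $K$ in $T_4$. The number of results is thus at most

$$(h^2+7K\log n)^3\le(1+\varepsilon/8)^3h^6\le(1+\varepsilon/2)h^6.\tag{10}$$

Consider the following algorithm, with $x$ built in. It queries $\lceil15n^2/K\rceil$ uniform path pairs, and all pairs of $\lceil12/\varepsilon\rceil$ uniform results of $x$. If any answer differs from $x$, it returns $[0,1]$. Otherwise it returns the tight interval $[(1-\varepsilon/4)\mu(x),\,(1+\varepsilon/2)\mu(x)]$.

If an input's answer lies above this interval, then by (10) it differs from $x$ on more than $K$ of the $5n^2$ path pairs. If its answer lies below, it lacks more than an $\varepsilon/4$ fraction of the results of $x$. In either case the algorithm misses the difference with probability at most $e^{-3}<0.05$. It is therefore valid, and it solves $x$ with $O(n^{1+\gamma})$ calls.

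**Proof of Theorem 3(b).** Fix a valid embedding-free algorithm with budget $b\le n\kappa/100$. Define a second random instance $x'$ by changing only $M$. Give each non-core record of $T_3$ and $T_4$ an independent uniform color in $[\kappa]$. Let each same-color pair match independently with probability $\rho\kappa$, and let no other non-core pair match. Again there are $h^6$ results.

*The algorithm is rarely tight on $x'$.* Let $Y_j\subseteq T_3$ and $Y'_j\subseteq T_4$ be the color classes. By Chernoff bounds, with probability $1-o(1)$ every class has at least $n/(2\kappa)$ records, and every $Y_j\times Y'_j$ contains at least $\rho n^2/(8\kappa)$ matches.

Identify the tables with $[n]$, and fix disjoint sets $Q_1,\dots,Q_\kappa$ of size $\lfloor n/\kappa\rfloor$. For $(a,j)\in[n]\times[\kappa]$, let $P_{a,j}$ consist of

$$Q_j\times\{a\},\qquad\{a\}\times Y_j,\qquad Y'_j\times\{a\},\qquad\{a\}\times Q_j$$

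in predicates 1, 2, 4, and 5, respectively. These $n\kappa$ sets are disjoint. Each has gain at least

$$\Big(\frac n{2\kappa}\Big)^2\frac{\rho n^2}{8\kappa}\ge h^6,$$

and so is decisive. One of them is queried with probability at most $0.01$. By Lemma 4, the algorithm is tight on the random instance $x'$ with probability at most $0.11+o(1)$.

*The algorithm cannot distinguish $x$ from $x'$.* Fix its coins. Consider a transcript with $m_+$ positive and $m_-$ negative answers on distinct non-core pairs of $T_3\times T_4$. All other answers are the same in both instances. Under $x$, the transcript has probability $\rho^{m_+}(1-\rho)^{m_-}$. By Markov's inequality, $m_+\le m_0:=10\rho b$ with probability at least $0.9$. Fix a transcript with this property.

Under $x'$, all its positive pairs are monochromatic with probability at least $\kappa^{-m_+}$. Conditional on that event, the connected components of the positive pairs, including isolated records, have independent uniform colors. At most $m_0^2$ negative pairs lie within components. The expected number of monochromatic negative pairs is therefore at most $m_-/\kappa+m_0^2$. By Jensen's inequality, the transcript has probability at least

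$$\kappa^{-m_+}(\rho\kappa)^{m_+}(1-\rho\kappa)^{m_-/\kappa+m_0^2}.$$

Use $\ln(1-z)\ge-z-z^2$ for $0\le z\le1/2$, and $-\ln(1-\rho)\ge\rho$. The logarithm of the ratio of the transcript's probability under $x'$ to that under $x$ is at least

$$-\rho^2\kappa b-2\rho\kappa m_0^2\ \ge\ -O\big(n^{14\gamma/3-1}\big)-O\big(n^{7\gamma-1}/\log^3n\big)=-o(1),$$

since $\gamma\le1/7$. Summing over transcripts and averaging over coins gives

$$\Pr[\text{tight on }x]\le0.1+(1+o(1))\Pr[\text{tight on }x']\le0.21+o(1).$$

Since $n\kappa=\Theta(n^{1+4\gamma/3}/\log n)$, this proves Theorem 3. ∎
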